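\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A density criterion for Tikhonov preconditioners\\ and the stability of frame-based deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frame-based deblurring is often accelerated by the Tikhonov preconditioner $A^T(AA^T+\alpha I)^{-1}$. If the symbol of the blur has a zero, the preconditioned operator stays at distance one from the identity. For every finitely supported point spread function (PSF), in every dimension, we determine the sets of pixels on which it nevertheless tends to the identity in norm as $\alpha\to0$. They are exactly the sets of uniform density zero along finitely many lattices that can be read off from the PSF.

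Consequently, deblurring is Lipschitz stable on every class of images whose edge sets have uniform density zero if and only if the zero set of the symbol contains no line segment. In two dimensions, for a $p\times p$ PSF, stability persists up to densities of order $p^{-2}$ along the same lattices, and this order cannot be improved in general. When these densities vanish, or in two dimensions are at most a small multiple of $p^{-2}$, preconditioned soft-thresholding with local thresholds reaches the noise level at a linear rate, up to boundary artifacts that decay exponentially. The constants do not depend on the image size or on the noise, but they are not explicit.
\end{abstract}

\section{Introduction}
In image deblurring one has to recover a scene $f:\Z^d\to\R$ from the data
\begin{equation}\label{eq:model}
g=Af+\eta \quad\text{on }\Omega,\qquad Af=h*f,
\end{equation}
where $h$ is the point spread function (PSF), $\eta$ is the noise and $\Omega$ is the field of view (FOV). We assume throughout that $h$ is real, nonzero and supported in a cube of side $p$. Photographs correspond to $d=2$, volumes and videos to $d\geq3$.

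The symbol $\hat h$ often vanishes, in many cases on whole curves or surfaces. Then $A$ has no bounded inverse, and one works with its Tikhonov approximation and the corresponding defect,
\begin{equation}\label{eq:P}
P_\alpha=A^T(AA^T+\alpha I)^{-1},\qquad E_\alpha=I-P_\alpha A=\alpha(A^TA+\alpha I)^{-1}.
\end{equation}
One zero of $\hat h$ is enough to give $\|E_\alpha\|=1$ for all $\alpha>0$. Frame-based methods try to restore the lost frequencies from the fact that the large frame coefficients of an image lie on a small set $S$ of pixels, its edges.

Combinations of $P_\alpha$ with soft-thresholding include the modified linearized Bregman algorithm of Cai, Osher and Shen \cite{COS} and the iterated Tikhonov thresholding of Huang, Donatelli and Chan \cite{HDC}. Cai, Donatelli, Bianchi and Huang \cite{CDBH}, building on \cite{DH}, observed that the periodic version of $P_\alpha$ gives accurate restorations in a few dozen steps, also in the presence of boundaries. Later developments can be found in \cite{BB,ABDK}. The convergence theorem of \cite{CDBH} needs a spectral equivalence between the periodic and the actual blurring matrix, and a threshold that vanishes with the noise. Its limit is the solution closest to the initial guess in the Euclidean norm, so sparsity plays no role in it. It leaves open when sparsity really removes the ill-posedness, and when a fixed $P_\alpha$ gives a convergence rate independent of the image size and of the noise.

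Both questions lead to the norm of $E_\alpha$ on arrays supported in $S$. In this paper we characterize when this norm tends to zero. Call a lattice $\Lambda$, that is, the intersection of $\Z^d$ with a linear subspace, \emph{null} if the blur annihilates a plane wave restricted to it:
\[
A\big(e^{\ii\xi\cdot j}\one_\Lambda(j)\big)=0\quad\text{for some }\xi\in\R^d.
\]
Only finitely many null lattices are minimal. Let $\rho_h(S)$ be the largest of the upper uniform densities of $S$ along the translates of null lattices. We prove the following results.
\begin{enumerate}
\item[(1)] For every $h$, $d$ and $S$ (Theorem~\ref{thm:main}),
\[
\lim_{\alpha\to0}\|E_\alpha\one_S\|=0\quad\Longleftrightarrow\quad\rho_h(S)=0 .
\]
For $d=2$ one has $\rho_h(S)\le\lim_{\alpha\to0}\|E_\alpha\one_S\|^2\le5p\sqrt{\rho_h(S)}$. Both statements hold uniformly over families of sets.
\item[(2)] Deblurring is Lipschitz stable on every class of edge sets of uniform density zero if and only if $\{\hat h=0\}$ contains no segment (Corollary~\ref{cor:dich}). For $d=2$ it is stable whenever $\rho_h<1/(50p^2)$, however large the clusters of edge pixels are, with a constant that depends on the class (Corollary~\ref{cor:stab}).
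\item[(3)] If $\rho_h=0$, or if $d=2$ and $\rho_h\le10^{-7}p^{-2}$, iterated Tikhonov thresholding with suitable local thresholds and a small fixed $\alpha$ converges with factor $1/2$ down to the noise level. The effect of the unknown scene outside the FOV decays exponentially with the distance from the boundary (Theorem~\ref{thm:alg} and Corollary~\ref{cor:fov}). No spectral equivalence is assumed.
\end{enumerate}

Earlier stability results are of a different nature. Linear rates for $\ell_1$ regularization \cite{GHS} and support recovery for total variation \cite{DDP} rest on a source condition for the individual image. The super-resolution theories of Donoho \cite{Don} and of Cand\`es and Fernandez-Granda \cite{CF} concern an ideal low-pass filter. The first uses uniform densities, as we do, but in one dimension, and the second requires separated spikes.

Statement (1) is an uncertainty principle in the tradition of Donoho and Stark \cite{DS}. Iosevich and Mayeli \cite{IM} sharpened such principles by Fourier restriction, under a bound on the total size of $S$. For curved arcs in the plane and sets whose density decays like a power, weighted restriction estimates \cite{Wol,EO} give non-concentration with a rate. Lines are also the obstruction in Cohen's fractal uncertainty principle \cite{Coh}, whose porosity hypothesis excludes smooth arcs. Our criterion gives no rate. On the other hand, it requires neither smoothness nor curvature of the zero set, allows an arbitrarily slow decay of the density, and is necessary as well as sufficient. We know of no earlier result of this kind.

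The proof selects an extremal sequence of almost annihilated images, much as one selects an ergodic measure. All frequency components of this sequence have the same energy distribution at large scales. We then adapt the argument of De Philippis and Rindler \cite{DR}, which combines positivity with a weak type estimate. The planar bound uses in addition Zygmund's counting of chords \cite{Zyg}, and the contraction argument follows the usual analysis of iterative thresholding \cite{BD}. Since compactness is involved, the admissible $\alpha$ and the stability constants are not explicit. We make no claim about the Bregman iteration with one global threshold.

Section~\ref{sec:struct} introduces null lattices and densities, and Section~\ref{sec:conc} contains the harmonic analysis. The criterion and the stability results are derived in Section~\ref{sec:prec}. Section~\ref{sec:alg} analyzes the algorithm. Examples are given in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.

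\section{The structure of the blurring operator}\label{sec:struct}
We write $\|\cdot\|$ for the $\ell_2$ norm and the induced operator norm. The indicator $\one_S$ also denotes multiplication by it. The torus $\T^d=\R^d/2\pi\Z^d$ carries its normalized Haar measure, and $\hat v(\xi)=\sum_jv(j)e^{-\ii j\cdot\xi}$. The \emph{spectrum} of $v$ is the support of $\hat v$, and $a(D)$ is the Fourier multiplier with symbol $a$. Arrays may be complex, except in Section~\ref{sec:alg}. For a function $k$ on $\R^d$ we put $k_R(j)=R^{-d}k(j/R)$.

A subset of $\T^d$ is \emph{algebraic} if it is the common zero set of a family of trigonometric polynomials. By Hilbert's basis theorem and summing squares, it is then the zero set of a single real one. Our main example is $Z_h=\{\hat h=0\}$.

\subsection{The frame}\label{ssec:frame}
The analysis operator is $Wf=(w_1*f,\dots,w_J*f)$, with real finitely supported filters such that
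\[
|\hat h|^2+|\hat w_1|^2+\dots+|\hat w_J|^2>0\quad\text{on }\T^d .
\]
This covers the identity and undecimated tight frames. If $\sum_jh(j)\ne0$, it also covers the discrete gradient and the high-pass part of the B-spline framelets used in \cite{COS,CDBH}. If $W^TW=I$, let $B_0=0$ and $B=W^T$. Otherwise let $B_0=(A^TA+W^TW)^{-1}A^T$ and $B=(A^TA+W^TW)^{-1}W^T$. In both cases
\begin{equation}\label{eq:bez}
B_0A+BW=I,\qquad \|WB\|\le1 .
\end{equation}
The operators $B_0$, $B$, $P_\alpha$ and $E_\alpha$ have real analytic symbols, hence exponentially decaying kernels. Scalar convolutions act on frame coefficients channel by channel and commute with $W$.

\subsection{Null lattices}
Every lattice $\Lambda$ has a basis that extends to a basis of $\Z^d$. Therefore
\[
\T_\Lambda=\{\xi\in\T^d:\ j\cdot\xi\in2\pi\Z\ \text{ for all }j\in\Lambda\}
\]
is a subtorus of dimension $d-\operatorname{rank}\Lambda$. By Kronecker's theorem, the closure of a line $\R e$ in $\T^d$ is $\T_\Lambda$ with $\Lambda=\Z^d\cap e^\perp$. We say that $\Lambda$ is \emph{null for} $Z\subset\T^d$ if $Z$ contains a translate of $\T_\Lambda$. Thus $\Z^d$ is null for every nonempty $Z$. When $Z$ is not mentioned, it is $Z_h$.

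\begin{lemma}\label{lem:null}
\begin{enumerate}
\item[(i)] The conditions $\xi+\T_\Lambda\subset Z_h$ and $A(e^{\ii\xi\cdot j}\one_\Lambda)=0$ are both equivalent to
\begin{equation}\label{eq:slices}
\sum_{m\in j+\Lambda}h(m)e^{-\ii m\cdot\xi}=0\qquad\text{for all }j\in\Z^d .
\end{equation}
\item[(ii)] Null lattices have positive rank. Each contains a minimal one, and only finitely many are minimal.
\item[(iii)] A null lattice of rank less than $d$ exists if and only if $Z_h$ contains a segment.
\item[(iv)] For $d=2$ there are at most $2p$ null lattices of rank one.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in \eqref{eq:slices} is $e^{-\ii\xi\cdot j}$ times the value at $j$ of the blurred wave. As $j+\Lambda$ runs through the cosets, these sums are also the Fourier coefficients of $\hat h(\xi+\cdot)$ on $\T_\Lambda$. This proves (i).

Since $h\neq0$, the lattice $\{0\}$ is not null. Condition \eqref{eq:slices} depends only on the partition of $\operatorname{supp}h$ by the cosets of $\Lambda$. The same partition is induced by the smallest lattice containing $\Lambda\cap(\operatorname{supp}h-\operatorname{supp}h)$, and there are finitely many lattices of this form. This proves (ii).

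By analyticity a segment in $Z_h$ extends to a line, and $Z_h$ contains the closure of that line. This gives (iii), the converse being clear.

For $d=2$, after a translation of $h$, we have $\hat h(\xi)=H(e^{-\ii\xi_1},e^{-\ii\xi_2})$, where $H$ is a polynomial of degree less than $p$ in each variable. If $\Z u$ is null, \eqref{eq:slices} shows that $H$ is divisible, as a Laurent polynomial, by $z^u-e^{-\ii u\cdot\xi}$. Since $H$ has fewer than $2p$ irreducible factors, (iv) follows.
\end{proof}

\subsection{Densities}
For a finite nonempty $N\subset\Z^d$ let
\[
\rho_N(S)=\sup_{a\in\Z^d}\frac{|S\cap(a+N)|}{|N|}.
\]
For a family $\cS$ of subsets of $\Z^d$ we define
\[
\rho_\Lambda(\cS)=\inf_{N\subset\Lambda}\ \sup_{S\in\cS}\rho_N(S),\qquad
\rho_h(\cS)=\max_{\Lambda\text{ null}}\rho_\Lambda(\cS),
\]
with $\rho_h=0$ if $Z_h$ is empty. As $\rho_\Lambda$ decreases when $\Lambda$ grows, only the minimal null lattices matter. The number $\rho_{\Z^d}$ is the usual upper uniform density.

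If $u\ge0$ is summable, comparing $u$ with the average of its translates by $t\in N$ gives
\begin{equation}\label{eq:avg}
\sum_{j\in S}u(j)\le\rho_N(S)\|u\|_1+\max_{t\in N}\|u-u(\cdot-t)\|_1 .
\end{equation}
We record two consequences for $N\subset\Lambda$. Let $Q$ be a \emph{box} of side $R$ in $\Lambda$, that is, a cube with respect to a fixed basis of $\Lambda$. Then $\rho_Q(S)\le\rho_N(S)+C_N/R$, so the infimum defining $\rho_\Lambda$ is the limit along large boxes. Next, suppose that the spectrum of $v$ lies within distance $r$ of a translate of $\T_\Lambda$. For $t\in N$, the array $v(\cdot-t)$ differs from a unimodular multiple of $v$ by at most $|t|r\|v\|$. Hence \eqref{eq:avg} with $u=|v|^2$ yields
\begin{equation}\label{eq:narrow}
\|\one_Sv\|^2\le(\rho_N(S)+C_Nr)\|v\|^2 .
\end{equation}

\section{Concentration of almost annihilated images}\label{sec:conc}
In this section we fix a sequence of sets $S_n\subset\Z^d$ and write
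\[
\bar\rho_\Lambda=\inf_{N\subset\Lambda}\limsup_{n\to\infty}\rho_N(S_n).
\]
Passing to a subsequence does not increase $\bar\rho_\Lambda$. For a compact $Z\subset\T^d$, let $\mathcal K(Z)$ consist of the pairs $(\sigma,\theta)$ with the following property: $\sigma$ is a probability measure on $Z$ and, along some subsequence, there are unit vectors $f_n$ with
\[
|\hat f_n|^2\,d\xi\to\sigma\ \text{ weakly},\qquad \|\one_{S_n}f_n\|^2\to\theta .
\]
A diagonal argument shows that $\mathcal K(Z)$ is compact. Truncated plane waves show that it is nonempty if $Z$ is. Let $\theta(Z)$ be the largest $\theta$ that occurs, and put $\theta(\emptyset)=0$. Our aim is to bound $\theta(Z)$.

\subsection{An extremal sequence}
Let $\phi_L$ be the uniform probability on $\{-L,\dots,L\}^d$. A bounded sequence $w_n$ in $\ell_1$ is called \emph{negligible} if $\|\phi_{L_n}*w_n\|_1\to0$ for every sequence $L_n\to\infty$.

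\begin{lemma}\label{lem:ext}
Let $Z\ne\emptyset$ and $\theta=\theta(Z)$. After passing to a subsequence, there are unit vectors $f_n$ realizing a pair $(\sigma,\theta)\in\mathcal K(Z)$ such that:
\begin{enumerate}
\item[(i)] $(\one_{S_n}-\theta)|f_n|^2$ is negligible;
\item[(ii)] for every compact $G\subset\T^d$ there are radii $r_n\to0$ such that the Fourier projection $f_n^G$ of $f_n$ onto the $r_n$-neighborhood of $G$ satisfies $\|f_n^G\|^2\to\sigma(G)$, and $|f_n^G|^2-\sigma(G)|f_n|^2$ is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the measures with $(\sigma,\theta)\in\mathcal K(Z)$, take one that maximizes the continuous and strictly convex functional $\sum_m2^{-|m|}|\hat\sigma(m)|^2$. Let $f_n$ realize it.

Consider any $\chi_n:\Z^d\to[\frac14,\frac34]$ with $\|\chi_n(\cdot+t)-\chi_n\|_\infty\to0$ for every $t$. Put $f_n'=\sqrt{\chi_n}f_n$ and $f_n''=\sqrt{1-\chi_n}f_n$. Every subsequence has a further subsequence along which $\|f'_n\|^2\to\lambda\in[\frac14,\frac34]$ and the two normalized sequences have limits $(\sigma',\theta')$ and $(\sigma'',\theta'')$. For a trigonometric polynomial $a$, the commutators of $a(D)$ with $\sqrt{\chi_n}$ and $\sqrt{1-\chi_n}$ tend to zero in norm. Therefore
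\[
\sum_j\chi_n|a(D)f_n|^2\to\lambda\int|a|^2d\sigma',\qquad
\sum_j(1-\chi_n)|a(D)f_n|^2\to(1-\lambda)\int|a|^2d\sigma'' .
\]
Adding these gives $\sigma=\lambda\sigma'+(1-\lambda)\sigma''$, so both pairs belong to $\mathcal K(Z)$. Also $\theta=\lambda\theta'+(1-\lambda)\theta''$. Maximality forces first $\theta'=\theta''=\theta$ and then $\sigma'=\sigma''=\sigma$. Thus $\sum_j\chi_nw_n\to0$ along the whole sequence, for each of
\begin{equation}\label{eq:w}
w_n=(\one_{S_n}-\theta)|f_n|^2,\qquad w_n=|a(D)f_n|^2-|f_n|^2\int|a|^2d\sigma .
\end{equation}
Apply this to $\chi_n=\frac12$ and to $\chi_n=\frac12+\frac14\phi_{L_n}*\operatorname{sgn}(\phi_{L_n}*w_n)$, and subtract. It follows that both sequences in \eqref{eq:w} are negligible. This proves (i). By uniform approximation, the second sequence is negligible for every continuous $a$.

By weak convergence, $\|f_n^G\|^2\to\sigma(G)$ if $r_n\to0$ slowly enough. Let $a$ be continuous, with $0\le a\le1$ and $a=1$ near $G$. Then
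\[
\|a(D)f_n-f_n^G\|^2\to\int a^2d\sigma-\sigma(G),
\]
which can be made arbitrarily small. Since $\||u|^2-|v|^2\|_1\le2\|u-v\|$ for vectors of norm at most one, (ii) follows.
\end{proof}

The spectrum of $|f_n^G|^2$ lies within distance $2r_n$ of the set of chords $G-G$. By the lemma, if $\sigma(G)>0$, the energy $|f_n|^2$ inherits this restriction at large scales. The next step is to find sets $G$ whose restrictions together exclude every direction.

\subsection{Cones of chords}
\begin{lemma}\label{lem:cones}
Let $\sigma$ be a probability measure on $\T^d$, $d\geq1$, and let $Y$ be the smallest algebraic set containing its support. Suppose that $Y+\R e\ne Y$ for every $e\ne0$. Then there are compact sets $G_1,\dots,G_m$ of positive measure, each in a ball of radius $\frac14$, and closed cones $\Gamma_i\subset\R^d$, such that
\[
G_i-G_i\subset\Gamma_i,\qquad\Gamma_1\cap\dots\cap\Gamma_m=\{0\}.
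\]
\end{lemma}
\begin{proof}
Write $Y=\{F=0\}$ with $F$ real, and fix a unit vector $e$. The set on which $\partial_e^kF=0$ for all $k\ge0$ is algebraic. By analyticity it equals $\{\xi:\xi+\R e\subset Y\}$, which is a proper subset of $Y$, so its measure is less than one. Hence, for some $k\ge0$ and $\Phi=\partial_e^kF$, the set $\{\Phi=0,\ \partial_e\Phi\ne0\}$ has positive measure. Choose a point $\xi_0$ of this set all of whose neighborhoods meet it in positive measure.

Let $G$ be the part of $\{\Phi=0\}$ in a small closed ball around $\xi_0$. By the mean value theorem, every $\zeta\in G-G$ satisfies
\[
|\nabla\Phi(\xi_0)\cdot\zeta|\le\tfrac12|\partial_e\Phi(\xi_0)|\,|\zeta| .
\]
This inequality defines a closed cone that does not contain $e$. Finitely many complements of such cones cover the unit sphere.
\end{proof}

The following lemma is a discrete and quantitative form of the argument in \cite{DR}. It is essential that its constants do not depend on $R$.

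\begin{lemma}\label{lem:cz}
Let $\Gamma_1,\dots,\Gamma_m$ be closed cones with intersection $\{0\}$. There are $C,c>0$ such that the following holds for every integer $R\ge1$. Suppose that $U\in\ell_1$ is nonnegative and vanishes on at least half of the points of every cube of side $R$. Suppose that $U_i\in\ell_1$ has spectrum in $\{|\xi|\le1,\ \dist(\xi,\Gamma_i)\le c/R\}$. Then
\[
\|U\|_1\le C\sum_{i=1}^m\|U-U_i\|_1 .
\]
\end{lemma}
\begin{proof}
Let $\beta$ be a smooth, real, even function that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Let $\psi$ be its inverse Fourier transform on $\R^d$. Tile $\Z^d$ by cubes $Q$ of side $R$. Since $\psi$ is a Schwartz function with integral one, we can fix $\lambda\ge2$ so that, with $T=\lambda R$,
\begin{equation}\label{eq:riem}
\sum_QR^d\psi_T(j_Q-l)\ge\tfrac12
\end{equation}
for every $l$ and every choice of $j_Q\in Q$. Indeed, the left-hand side is a Riemann sum of mesh $1/\lambda$.

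Let $\gamma_1,\dots,\gamma_m$ be a smooth partition of unity on $\R^d\setminus\{0\}$, homogeneous of degree zero, with $\gamma_i=0$ on a conic neighborhood of $\Gamma_i\setminus\{0\}$. Define kernels by their symbols on $[-\pi,\pi]^d$:
\[
\hat k_0=1-\beta(\xi),\qquad\hat k_i=\gamma_i(\xi)\big(\beta(\xi)-\beta(T\xi)\big),\quad i=1,\dots,m.
\]
Put $U_0=U_1$ and $V_i=U-U_i$. If $c$ is small, then $k_i*U_i=0$ for all $i$, and so
\begin{equation}\label{eq:id}
U-\psi_T*U=\sum_{i=0}^mk_i*V_i .
\end{equation}

A dyadic decomposition of the symbols gives, uniformly in $R$ and for $|t|=1$,
\[
|\hat k_i|\le C,\qquad|k_i(j+t)-k_i(j)|\le\frac{C}{(1+|j|)^{d+1}},\qquad|k_i(j)|\le\frac{CR}{(1+|j|)^{d+1}} .
\]
By the Calder\'on--Zygmund theorem \cite[Ch.~I]{Ste}, whose proof applies on $\Z^d$, the first two bounds imply $|\{|k_i*v|>s\}|\le C\|v\|_1/s$ for all $s>0$. Given $Q$, apply this to the part of $V_i$ in the tripled cube $3Q$, and apply the third bound to the rest. We find that at more than half of the points of $Q$ the right-hand side of \eqref{eq:id} has modulus at most
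\[
CR^{-d}\sum_{i}\sum_l\big(1+\dist(l,Q)/R\big)^{-d-1}|V_i(l)| .
\]
At one of these points, say $j_Q$, we have $U(j_Q)=0$. Summing over $Q$ gives
\[
\sum_QR^d|(\psi_T*U)(j_Q)|\le C\sum_i\|V_i\|_1 .
\]
By \eqref{eq:riem} and $U\ge0$, the left-hand side is at least $\frac12\|U\|_1$.
\end{proof}

\subsection{Sets of density zero}
\begin{proposition}\label{prop:zero}
Let $Z\subset\T^d$ be algebraic. If $\bar\rho_\Lambda=0$ for every lattice $\Lambda$ that is null for $Z$, then $\theta(Z)=0$.
\end{proposition}
\begin{proof}
We may assume that $Z\ne\emptyset$, and we use induction on $d$. For $d=0$ the hypothesis says that $S_n$ is eventually empty. Let $d\ge1$ and suppose that $\theta=\theta(Z)>0$. Take $f_n$ and $\sigma$ from Lemma~\ref{lem:ext}, and let $Y\subset Z$ be the smallest algebraic set containing the support of $\sigma$.

\emph{Case 1: $Y+\R e=Y$ for some $e\ne0$.} Then $Y$ is invariant under $\T_\Lambda$, where $\Lambda=\Z^d\cap e^\perp$ has rank $d'<d$. After a unimodular change of coordinates, $\Lambda=\Z^{d'}\times\{0\}$ and $Y=Y'\times\T^{d-d'}$. Here $Y'=\{F=0\}$ for a trigonometric polynomial $F$ in $d'$ variables. We have $\eps_n:=\|F(D)f_n\|+1/n\to0$, so for large $n$
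\[
\|\one_{S_n}f_n\|^2-\eps_n^{-1}\|F(D)f_n\|^2>\tfrac\theta2\|f_n\|^2 .
\]
The operator $F(D)$ acts separately on each coset of $\Lambda$. Hence the same inequality holds for the restriction of $f_n$ to some coset. Identify that coset with $\Z^{d'}$, let $f_n'$ be the normalized restriction, and let $S_n'$ be the corresponding slice of $S_n$. Then
\[
\|\one_{S'_n}f_n'\|^2>\theta/2,\qquad\|F(D)f_n'\|^2\le\eps_n .
\]
By the second inequality, all limit measures of $f'_n$ are carried by $Y'$. A lattice in $\Z^{d'}$ that is null for $Y'$ is null for $Z$, and $\rho_N(S_n')\le\rho_N(S_n)$ for $N\subset\Lambda$. The induction hypothesis therefore applies to $Y'$ and $S_n'$, and it contradicts the first inequality.

\emph{Case 2: there is no such $e$.} Take $G_i$ and $\Gamma_i$ from Lemma~\ref{lem:cones}, and set
\[
U=\phi_L*(\one_{S_n}|f_n|^2),\qquad U_i=\frac{\theta}{\sigma(G_i)}\,\phi_L*|f_n^{G_i}|^2 .
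\]
The lattice $\Z^d$ is null for $Z$, so $\bar\rho_{\Z^d}=0$. Thus for each fixed $L$ there is a cube $Q$, of side $R$ say, with $(2L+1)^d\rho_Q(S_n)\le\frac12$ for large $n$. Since the radii $r_n$ tend to zero, all hypotheses of Lemma~\ref{lem:cz} hold for large $n$. Its conclusion therefore holds also for $L=L_n$, if $L_n\to\infty$ slowly enough. But $\|U\|_1\to\theta$, whereas $\|U-U_i\|_1\to0$ by Lemma~\ref{lem:ext}. This is a contradiction.
\end{proof}

\subsection{Sets of positive density in the plane}
We use the following case of Bernstein's theorem \cite{Ber}: two polynomials of degree at most $p$ in each of two variables have at most
\[
M=2p^2
\]
isolated common zeros in $(\C\setminus\{0\})^2$.

\begin{proposition}\label{prop:plane}
Let $d=2$ and $\rho_2=\bar\rho_{\Z^2}$. Let $\rho_1$ be the maximum of $\bar\rho_\Lambda$ over the null lattices of rank one, or zero if there are none. Then
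\[
\theta(Z_h)\le4p\sqrt{\rho_2}+2p\rho_1 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: removing the lines.} First note that $\theta(Z\cup Z')\le\theta(Z)+\theta(Z')$. Indeed, up to a vanishing remainder, a sequence whose limit measure lies on $Z\cup Z'$ is an orthogonal sum of two sequences with spectra in shrinking neighborhoods of $Z$ and $Z'$. The triangle and Cauchy--Schwarz inequalities then give the claim.

Let $H$ be as in the proof of Lemma~\ref{lem:null}. An irreducible factor of $H$ with collinear exponents is a monomial, or a monomial times $z^u-b$ with $u$ primitive. Its zero set on the torus is empty or is a translate of $\T_{\Z u}$. There are at most $2p$ such translates, and each has $\theta\le\rho_1$ by \eqref{eq:narrow}.

Let $H_0$ be the product of the other irreducible factors, each taken once. Put $F(\xi)=H_0(e^{-\ii\xi_1},e^{-\ii\xi_2})$ and $Z_0=\{F=0\}$, which we may assume to be nonempty. It is enough to prove
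\begin{equation}\label{eq:goal}
\theta(Z_0)\le M\rho_2+\sqrt{3M\rho_2},
\end{equation}
because this and $\theta(Z_0)\le1$ give $\theta(Z_0)\le(1+\sqrt3)\sqrt{M\rho_2}\le4p\sqrt{\rho_2}$.

\emph{Step 2: counting.} We claim that:
\begin{enumerate}
\item[(a)] for $e\in\C^2\setminus\{0\}$, at most $M$ points of $Z_0$ satisfy $e\cdot\nabla F=0$;
\item[(b)] for $\zeta\in\T^2$, there are at most $M$ points $\xi\in Z_0\cap(Z_0+\zeta)$ at which $\nabla F(\xi)$ and $\nabla F(\xi-\zeta)$ are linearly independent over $\C$.
\end{enumerate}
Let $\mathcal D=e_1z_1\partial_{z_1}+e_2z_2\partial_{z_2}$. If an irreducible factor $q$ of $H_0$ divided $\mathcal DH_0$, it would divide $\mathcal Dq$, since $H_0$ is squarefree. Then $\mathcal Dq$ would be a constant multiple of $q$, and the exponents of $q$ would be collinear. So $H_0$ and $\mathcal DH_0$ are coprime, which gives (a). The points in (b) give nonsingular, hence isolated, common zeros of $H_0(z)$ and $H_0(e^{\ii\zeta_1}z_1,e^{\ii\zeta_2}z_2)$, which gives (b).

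\emph{Step 3: the energy is flat at large scales.} Take $f_n$ and $\sigma$ from Lemma~\ref{lem:ext}, applied to $Z_0$. By (a), $Z_0$ contains no line, so Lemma~\ref{lem:cones} applies to $\sigma$. Let $R=R_n\to\infty$ so slowly that $R_nr_n\to0$ for the finitely many sets of that lemma. We claim that for every compact $G$ and every Schwartz function $k$ with $\int k=0$,
\begin{equation}\label{eq:flat}
\big\|k_R*|f_n^G|^2\big\|_1\to0 .
\end{equation}

For any Schwartz function $k$ we have $\|k_R\|_1\to\int|k|$ and $\|k_R-k_R*\phi_{\lfloor\sqrt R\rfloor}\|_1\to0$. Hence $\|k_R*w_n\|_1\to0$ for every negligible $w_n$. So it suffices to prove \eqref{eq:flat} with $|f_n|^2$ in place of $|f_n^G|^2$. By density in $L^1$ and a partition of unity, we may assume that $\hat k$ has compact support disjoint from one of the cones $\Gamma_i$. Then $k_R*|f_n^{G_i}|^2=0$ for large $n$. Since $\sigma(G_i)>0$, Lemma~\ref{lem:ext}(ii) proves the claim.

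\emph{Step 4: grouping frequencies by their normal.} Fix $\eps>0$ and $\rho'>\rho_2$. By \eqref{eq:narrow} there is $r>0$ such that, for large $n$, we have $\|\one_{S_n}v\|^2\le\rho'\|v\|^2$ whenever $v$ has spectrum in a disc of radius $2r$. For a union of $M$ such discs the same holds with $M\rho'$.

Let $K_0=\{\xi\in Z_0:\nabla F(\xi)=0\}$. On $Z_0\setminus K_0$ define the continuous map $\gamma=[\nabla F]$ with values in the complex projective line. By (a), $K_0$ and all fibers of $\gamma$ have at most $M$ points. Take a compact subset of $Z_0\setminus K_0$ that carries nearly all of its measure. Each point of the projective line has a neighborhood whose preimage in this compact set is covered by $M$ discs of radius $r$. A finite subordinate partition and inner regularity give compact sets $K_1,\dots,K_s$ with disjoint images under $\gamma$, each covered by $M$ such discs, and with $\sigma(K_0\cup\dots\cup K_s)>1-\eps$. We call $K_0,\dots,K_s$ the classes.

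By inner regularity again, we can choose finitely many disjoint compact sets $X_i$, each inside one class, with total measure greater than $1-\eps$ and with diameters at most any prescribed $\tau>0$. Those inside $K_0$ are single points. Write $i\pitchfork l$ if $X_i$ and $X_l$ lie in different classes.

For $\xi\in X_i$ and $\zeta\in X_i-X_i$ we have $|\nabla F(\xi)\cdot\zeta|\le C\tau|\zeta|$. Moreover $|\det(\nabla F(\xi),\nabla F(\xi'))|$ is bounded below when $\xi$ and $\xi'$ lie in different classes other than $K_0$. So for small $\tau$ the closed symmetric cones generated by $X_i-X_i$ and $X_l-X_l$ meet only at the origin when $i\pitchfork l$. Consequently
\begin{equation}\label{eq:transv}
|\zeta|+|\zeta'|\le C|\zeta+\zeta'|\qquad(\zeta\in X_i-X_i,\ \ \zeta'\in X_l-X_l,\ \ i\pitchfork l).
\end{equation}

Furthermore, each $\zeta\in\T^2$ lies in at most $3M$ of the sets $X_i-X_l$ with $i\pitchfork l$. Indeed, each such pair provides a point $\xi\in X_i$ with $\xi-\zeta\in X_l$, and this point determines the pair. Either $\xi\in K_0$, or $\xi-\zeta\in K_0$, or $\xi$ is counted in (b). By compactness, the bound $3M$ holds also for small neighborhoods of these sets.

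Put $v_i=f_n^{X_i}$, $u_i=|v_i|^2$ and $b=\sum_{i\pitchfork l}v_i\overline{v_l}$. For large $n$ the $v_i$ are orthogonal, $\|f_n-\sum_iv_i\|^2\le\eps$, and
\begin{equation}\label{eq:split}
\Big\|\one_{S_n}\sum_iv_i\Big\|^2\le M\rho'+\sum_{j\in S_n}|b(j)| ,
\end{equation}
where the first term accounts for the pairs within one class.

\emph{Step 5: pairs from different classes.} Slow down $R=R_n$ so that $R_nr_n\to0$ also for the sets $X_i$. Let $\psi$ be a real even Schwartz function with compactly supported Fourier transform and $\int\psi^2=1$, and let $\omega=(\psi^2)_R$. For large $n$ we have $\sum_j\omega(j)=1$ by Poisson summation, and $\omega*\one_{S_n}\le\rho'$ by \eqref{eq:avg}. For each $y$, the spectra of the arrays $\psi((\cdot-y)/R)v_i\overline{v_l}$ with $i\pitchfork l$ overlap at most $3M$ times. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:cs}
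\sum_{j\in S_n}|b(j)|\le\sum_y\big(\rho'\,(\omega*|b|^2)(y)\big)^{1/2}
\le\sqrt{3M\rho'}\,\sum_y\Big(\sum_{i\pitchfork l}\big(\omega*(u_iu_l)\big)(y)\Big)^{1/2}.
\end{equation}

By \eqref{eq:transv}, only frequencies of $u_i$ and $u_l$ of size $O(1/R)$ contribute to $\omega*(u_iu_l)$. Take a real even Schwartz function $\kappa$ whose Fourier transform has compact support and equals one on a large enough ball. With $U_i=\kappa_R*u_i$ and $\mathcal N_i=(\omega*U_i^2)^{1/2}$ we obtain
\[
\omega*(u_iu_l)=\omega*(U_iU_l)\le\mathcal N_i\,\mathcal N_l\qquad(i\pitchfork l).
\]
Thus the last sum over $y$ in \eqref{eq:cs} is at most $\sum_i\|\mathcal N_i\|_1$.

The formula $U_i(x)=\sum_j\kappa_R(x-j)u_i(j)$ defines $U_i$ on all of $\R^2$. Applying \eqref{eq:flat} to $\kappa-\psi^2$ and to the partial derivatives of $\kappa$ gives, with norms taken on $\Z^2$,
\[
\|U_i\|_1\to\sigma(X_i),\qquad\|R\nabla U_i\|_1\to0 .
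\]
By the sampling theorem, $\nabla U_i(x)=\sum_j\tilde\kappa_R(x-j)\nabla U_i(j)$ for a fixed Schwartz function $\tilde\kappa$. Integrating along a segment, we get
\[
|U_i(y-t)-U_i(y)|\le C\Big(1+\frac{|t|}R\Big)^4\Psi(y),\qquad
\Psi(y)=\sum_j\frac{R\,|\nabla U_i(j)|}{R^{2}(1+|y-j|/R)^{3}} .
\]
Hence $\mathcal N_i\le|U_i|+C\Psi$ with $\|\Psi\|_1\to0$, and so $\limsup_n\sum_i\|\mathcal N_i\|_1\le1$. Now \eqref{eq:split} and \eqref{eq:cs} give
\[
\sqrt{\theta(Z_0)}\le\sqrt\eps+\big(M\rho'+\sqrt{3M\rho'}\big)^{1/2}.
\]
Letting $\eps\to0$ and $\rho'\to\rho_2$ proves \eqref{eq:goal}.
\end{proof}

The constant in \eqref{eq:transv} depends on the smallest angle between two classes. It multiplies only terms that vanish by \eqref{eq:flat}. This is why the result does not depend on the scale at which the density is measured.

\section{On the accuracy of the preconditioner $P_\alpha$}\label{sec:prec}
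We have $\|E_\alpha\one_S\|^2=\|\one_SE_\alpha\|^2=\|\one_SE_\alpha^2\one_S\|$, and this number decreases as $\alpha$ decreases. For a nonempty family $\cS$ we can therefore define
\[
\Theta(\cS)=\lim_{\alpha\to0}\ \sup_{S\in\cS}\|(I-P_\alpha A)\one_S\|^2 .
\]
The link with Section~\ref{sec:conc} is that, for any sets $S_n$ and any $\alpha_n\to0$,
\begin{equation}\label{eq:link}
\limsup_{n\to\infty}\|\one_{S_n}E_{\alpha_n}\|^2\le\theta(Z_h).
\end{equation}
To see this, take unit vectors $v_n$ that nearly attain the norms and put $f_n=E_{\alpha_n}v_n$. Then $\|f_n\|\le1$ and $\|Af_n\|\le\sqrt{\alpha_n}/2$. Along a subsequence on which $\|\one_{S_n}f_n\|$ has a positive limit, all limit measures of $f_n/\|f_n\|$ are carried by $Z_h$, and \eqref{eq:link} follows.

\begin{theorem}\label{thm:main}
Let $h\neq0$ be a real PSF supported in a cube of side $p$ in $\Z^d$, and let $\cS$ be a nonempty family of subsets of $\Z^d$. Then $\Theta(\cS)\ge\rho_h(\cS)$, and
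\[
\Theta(\cS)=0\quad\Longleftrightarrow\quad\rho_h(\cS)=0 .
\]
If $d=2$, then moreover $\Theta(\cS)\le5p\sqrt{\rho_h(\cS)}$.
\end{theorem}
\begin{proof}
Let $\Lambda$ and $\xi$ satisfy \eqref{eq:slices}, let $Q$ be a box of side $R$ in $\Lambda$, and put
\begin{equation}\label{eq:packet}
v=|Q|^{-1/2}e^{\ii\xi\cdot j}\one_{a+Q} .
\end{equation}
The array $Av$ vanishes except at $O(|Q|/R)$ points, so $\|Av\|^2\le C/R$. For fixed $\alpha$ it follows that $\|E_\alpha v-v\|=\|P_\alpha Av\|\to0$ as $R\to\infty$. We can choose $S\in\cS$ and $a$ with $\|\one_Sv\|^2\ge\rho_\Lambda(\cS)$. Hence $\sup_S\|\one_SE_\alpha\|^2\ge\rho_\Lambda(\cS)$ for every $\alpha$, which is the lower bound.

For the upper bounds choose $S_n\in\cS$ with $\|\one_{S_n}E_{1/n}\|^2\to\Theta(\cS)$. Then $\bar\rho_\Lambda\le\rho_\Lambda(\cS)$ for all $\Lambda$. If $\rho_h(\cS)=0$, we conclude by \eqref{eq:link} and Proposition~\ref{prop:zero}. If $d=2$ and $\rho=\rho_h(\cS)>0$, then $\Z^2$ is null, and Proposition~\ref{prop:plane} gives $\Theta\le4p\sqrt\rho+2p\rho$. This is at most $5p\sqrt\rho$ when $\rho\le\frac14$. For larger $\rho$ the claim follows from $\Theta\le1$.
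\end{proof}

\begin{corollary}\label{cor:stab}
Let $W$ be as in Section~\ref{ssec:frame}. Suppose that $\rho_h(\cS)=0$, or that $d=2$ and $\rho_h(\cS)<1/(50p^2)$. Then there is $C=C(h,W,\cS)$ such that
\begin{equation}\label{eq:lip}
\|f-f'\|\le C\big(\|Af-Af'\|+\|(I-\one_S)Wf\|+\|(I-\one_{S'})Wf'\|\big)
\end{equation}
for all $f,f'\in\ell_2$ and all $S,S'\in\cS$.
\end{corollary}
\begin{proof}
Computing densities along boxes shows that the family of all unions $T=S\cup S'$ has $\rho_h\le2\rho_h(\cS)$. By Theorem~\ref{thm:main} there are $\alpha>0$ and $q<1$ with $\|\one_TE_\alpha\|\le q$ for all such $T$. Let $v=f-f'$ and $x=Wv$. From $x=E_\alpha x+WP_\alpha Av$ we get
\[
\|x\|\le\|(I-\one_T)x\|+q\|x\|+\|WP_\alpha\|\,\|Av\| .
\]
This bounds $\|x\|$, and $v=B_0Av+Bx$ by \eqref{eq:bez}.
\end{proof}

\begin{corollary}\label{cor:dich}
In every dimension the following are equivalent:
\begin{enumerate}
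\item[(i)] $Z_h$ contains no line segment;
\item[(ii)] an estimate \eqref{eq:lip} holds for every family $\cS$ with $\rho_{\Z^d}(\cS)=0$;
\item[(iii)] no nonzero bounded solution of $Af=0$ has a support of uniform density zero.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i) only $\Z^d$ can be null, so (ii) follows from Corollary~\ref{cor:stab}. To prove (iii), let $f$ be a bounded solution whose support has uniform density zero, and put $f_\eps=e^{-\eps|j|}f$. Then $\|Af_\eps\|\le C\eps\|f_\eps\|$ for $\eps\le1$. By \eqref{eq:lip} with $W=I$, this forces $f_\eps=0$ for small $\eps$.

If (i) fails, there is a null lattice $\Lambda$ of rank less than $d$. Every bounded neighborhood of $\Lambda$ has uniform density zero. The wave $e^{\ii\xi\cdot j}\one_\Lambda$, and likewise its real part, violates (iii). Its truncations \eqref{eq:packet} with $a=0$ violate (ii).
\end{proof}

\section{Preconditioned thresholding with local thresholds}\label{sec:alg}
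To exploit these results, an iteration has to keep the supports of its own iterates thin. We achieve this by letting the threshold depend on the position.

A \emph{threshold rule} is a finite list of pairs $(N_\nu,s_\nu)$, where $N_\nu\subset\Z^d$ is finite and $s_\nu$ is a positive integer. Put $N_\nu^*=N_\nu-N_\nu$. Given a real array $z$, let $\mu_\nu(j)$ be the $(s_\nu+1)$-st largest of the numbers $|z(i)|$, $i\in j+N_\nu^*$, or zero if there are not that many. Define
\[
\mu(j)=\max_\nu\mu_\nu(j),\qquad[\mathbf S(z)](j)=\operatorname{sgn}(z(j))\max\{|z(j)|-\mu(j),0\},
\]
with $\mu=0$ for the empty list. On frame coefficients, $\mathbf S$ acts separately in each channel.

\begin{assumption}\label{ass}
Either $\rho_h(\cS)=0$, or $d=2$ and $\rho_h(\cS)\le10^{-7}p^{-2}$.
\end{assumption}

No attempt has been made to optimize the numerical constant.

\begin{algorithm}\label{alg}
Given a bounded array $g$ on $\Z^d$, set $x^0=0$ and compute, for $k=0,1,\dots$,
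\[
\left\{\begin{array}{l}
y^k=B_0g+Bx^k,\\
f^{k+1}=y^k+A^T(AA^T+\alpha I)^{-1}(g-Ay^k),\\
x^{k+1}=\mathbf S(Wf^{k+1}).
\end{array}\right.
\]
\end{algorithm}

For a tight frame and a constant threshold this would be iterated Tikhonov thresholding \cite{HDC,ABDK}. On periodic arrays the preconditioner is that of Algorithm~4 in \cite{CDBH}. Here, however, the residual is periodic too, and the correction is added to the thresholded iterate instead of being accumulated in a Bregman variable.

\begin{lemma}\label{lem:thr}
Let $x$ be supported in a set $S$ that has at most $r_\nu\le s_\nu/2$ points in every translate of $N^*_\nu$. Let $z=x+u$ and $S'=\{j:|z(j)|>\mu(j)\}$. Then $S'$ has at most $s_\nu$ points in every translate of $N_\nu$, and
\begin{equation}\label{eq:thr}
|\mathbf S(z)-x|\le\one_{S\cup S'}|u|+\one_S\mu,\qquad
\mu(j)^2\le\sum_\nu\frac2{s_\nu}\sum_{i\in j+N_\nu^*}|u(i)|^2 .
\end{equation}
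\end{lemma}
\begin{proof}
Suppose that a translate of $N_\nu$ contains $s_\nu+1$ points of $S'$, and let $j$ be one of them with the smallest $|z|$. All of them lie in $j+N_\nu^*$. Hence $\mu_\nu(j)\ge|z(j)|$, a contradiction.

On $S$ we have $|\mathbf S(z)-z|\le\mu$. Outside $S$ we have $z=u$ and $|\mathbf S(z)|\le\one_{S'}|u|$. This gives the first inequality. For the second, at least $s_\nu/2$ of the $s_\nu+1$ largest entries in $j+N^*_\nu$ lie outside $S$, and there $|u|\ge\mu_\nu(j)$.
\end{proof}

From now on $r_\nu$ is the largest number of points that a member of $\cS$ has in a translate of $N_\nu^*$, increased to one if it is zero.

\begin{proposition}\label{prop:rule}
Under Assumption~\ref{ass} there are a threshold rule and $\alpha_0>0$, depending only on $h$ and $\cS$, such that
\begin{equation}\label{eq:rule}
\sum_\nu\frac{2r_\nu}{s_\nu}\le\frac1{25},\qquad\|\one_TE_\alpha\|\le\frac15
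\end{equation}
for all $\alpha\le\alpha_0$ and all sets $T$ that have, for every $\nu$, at most $r_\nu+s_\nu$ points in each translate of $N_\nu$.
\end{proposition}
\begin{proof}
If $Z_h=\emptyset$, then $\|E_\alpha\|\to0$ and the empty list works. So let $Z_h\neq\emptyset$. Note that for a box $N$, the set $N^*$ is covered by $2^d$ translates of $N$.

Suppose that $\rho_h(\cS)=0$. Choose boxes $N_1,N_2,\dots$ in the minimal null lattices, infinitely many in each, so large that $r_\nu\le4^{-\nu}|N_\nu|$. Put $s_\nu=50\cdot2^\nu r_\nu$. The first inequality in \eqref{eq:rule} holds, and $(r_\nu+s_\nu)/|N_\nu|\to0$. We claim that for some $n$ the first $n$ pairs and $\alpha_0=1/n$ have the required property. Otherwise there are sets $S_n$ that obey the first $n$ constraints and satisfy $\|\one_{S_n}E_{1/n}\|>\frac15$. This sequence has $\bar\rho_\Lambda=0$ for all null $\Lambda$, contradicting \eqref{eq:link} and Proposition~\ref{prop:zero}.

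Suppose now that $d=2$ and $0<\rho=\rho_h(\cS)\le10^{-7}p^{-2}$. Choose a box $N_0$ in $\Z^2$ and a box $N_\nu$ in each of the at most $2p$ null lattices of rank one, all so large that $r_\nu\le8\rho|N_\nu|$. Put $s_0=100r_0$, and $s_\nu=200p\,r_\nu$ for $\nu\ge1$. The first inequality holds again. Any sequence of admissible sets $T$ has $\rho_2\le808\rho$ and $\rho_1\le1608p\rho$. By Proposition~\ref{prop:plane},
\[
\theta(Z_h)\le4p\sqrt{808\rho}+3216p^2\rho<\tfrac1{25},
\]
and \eqref{eq:link} gives the second inequality for small $\alpha$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold, take the rule of Proposition~\ref{prop:rule}, and fix $0<\alpha\le\alpha_0$. There are $C,c>0$, depending only on $h$, $W$, $\cS$ and $\alpha$, with the following property. Let $f$, $g$ and $x$ be bounded, with each channel of $x$ supported in a member of $\cS$. Then, for all $k\ge1$ and $j\in\Z^d$, Algorithm~\ref{alg} satisfies
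\begin{equation}\label{eq:local}
|f^k(j)-f(j)|^2\le C\sum_ie^{-c|i-j|}\Big(4^{-k}|x(i)|^2+|(g-Af)(i)|^2+|(Wf-x)(i)|^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\eta=g-Af$, $t=Wf-x$ and $e^k=x^k-x$. By \eqref{eq:bez},
\begin{equation}\label{eq:err}
f^{k+1}-f=E_\alpha Be^k+(E_\alpha B_0+P_\alpha)\eta-E_\alpha Bt .
\end{equation}
Therefore $Wf^{k+1}=x+u$, where
\[
u=E_\alpha WBe^k+W(E_\alpha B_0+P_\alpha)\eta+(I-E_\alpha WB)t .
\]

Fix $j$ and let $w(i)=e^{-c|i-j|/2}$. Every iterate is bounded, so its product with $w$ is in $\ell_2$. If $K$ is a convolution with an exponentially decaying kernel $\kappa$, then
\[
\|wKw^{-1}-K\|\le\sum_i|\kappa(i)|\big(e^{c|i|/2}-1\big)=o(1)\qquad\text{as }c\to0,
\]
uniformly in $j$. Apply Lemma~\ref{lem:thr} in each channel and write $T=S\cup S'$, with sets that may depend on the channel. Let $\Delta=\|w\eta\|+\|wt\|$. From \eqref{eq:rule} and $\|WB\|\le1$ we obtain
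\[
\|w\one_Tu\|\le\big(\tfrac15+o(1)\big)\|we^k\|+C\Delta,\qquad
\|wu\|\le(1+o(1))\|we^k\|+C\Delta .
\]
Each pixel belongs to $l+N_\nu^*$ for at most $r_\nu$ points $l\in S$, and $w$ varies by a factor $1+o(1)$ on these windows. So the second inequality in \eqref{eq:thr} and the first in \eqref{eq:rule} give $\|w\one_S\mu\|\le(\frac15+o(1))\|wu\|$. For small $c$, the first inequality in \eqref{eq:thr} now yields
\[
\|we^{k+1}\|\le\tfrac12\|we^k\|+C\Delta .
\]
Hence $\|we^k\|\le2^{-k}\|wx\|+2C\Delta$. Inserting this into \eqref{eq:err} and using $w(j)=1$ proves \eqref{eq:local}.
\end{proof}

We return to the model \eqref{eq:model}, with $\Omega$ a cube of side $\ell\geq2$. Extend the data periodically. Algorithm~\ref{alg} commutes with translations, so its iterates are periodic and all convolutions are diagonalized by the fast Fourier transform. For a fixed rule, one step costs $O(\ell^d\log\ell)$ operations. The scene itself need not satisfy any boundary condition.

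\begin{corollary}\label{cor:fov}
In the setting of Theorem~\ref{thm:alg}, let \eqref{eq:model} hold with $|f|\le1$ on $\Z^d$ and $|g|\le1$ on $\Omega$. Let $\Omega_b$ consist of the pixels at distance at least $b\geq1$ from the complement of $\Omega$. Then, for every $S\in\cS$,
\[
\|\one_{\Omega_b}(f^k-f)\|\le C\Big(\|\one_\Omega\eta\|+\|\one_{\Omega\setminus S}Wf\|+\ell^{d/2}\big(2^{-k}+e^{-cb}\big)\Big),
\]
where $C,c>0$ do not depend on $\ell$, $b$, $k$, $S$, $f$ or $\eta$. The same estimate holds with maximum norms and without the factor $\ell^{d/2}$.
\end{corollary}
\begin{proof}
Use \eqref{eq:local} with the periodic extension of $g$ and with $x=\one_SWf$. Inside $\Omega$ we have $g-Af=\eta$ and $Wf-x=\one_{\Omega\setminus S}Wf$. Outside $\Omega$ both are bounded by a constant, so these pixels contribute at most $Ce^{-cb/2}$ when $j\in\Omega_b$. Now sum over $j\in\Omega_b$, or take the maximum, and decrease $c$.
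\end{proof}

In particular, $\alpha$ need not tend to zero with the noise, and the iteration need not be stopped early.

\section{Examples}\label{sec:ex}
\subsection{Example 1: out-of-focus blur}
Let $h$ be constant on the pixels of a bounded convex planar set and zero elsewhere. For primitive $u$, the sums in \eqref{eq:slices} with $\Lambda=\Z u$ are geometric. Hence $\Z u$ is null exactly when the numbers of pixels on the lines parallel to $u$ have a common divisor greater than one. This cannot happen if the total number of pixels is prime and they are not collinear. Instances are the discs of radii $1$, $2$ and $3$, which have $5$, $13$ and $29$ pixels. For radius one,
\[
\hat h(\xi)=\tfrac15(1+2\cos\xi_1+2\cos\xi_2)
\]
vanishes on a closed curve. Nevertheless, Corollaries~\ref{cor:stab} and~\ref{cor:fov} apply to every family of uniform density zero. An example is the family of all sets with at most $KR^\gamma$ pixels in each square of side $R$, for any fixed $K$ and $\gamma<2$.

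\subsection{Example 2: motion and box blur}
For uniform horizontal motion of length $p\ge2$, the only minimal null lattice is the horizontal axis. Theorem~\ref{thm:main} says that $\Theta(\cS)=0$ exactly when the edge sets have uniform density zero along the rows. For the $p\times p$ box blur the same is required along rows and columns. The restriction is real, since a suitable periodic pattern on a single row leaves no trace in the data.

\subsection{Example 3: the order $p^{-2}$}
Let $m=p-1\geq1$, and let $h$ equal $\frac13$ at $(0,0)$, $(m,0)$ and $(0,m)$. Then $Z_h$ is finite and nonempty, so $\Z^2$ is the only null lattice. The array
\[
f(j)=\cos\Big(\frac{2\pi(j_1-j_2)}{3m}\Big)\one_{m\Z^2}(j)
\]
satisfies $Af=0$. Its support has $\rho_h=(p-1)^{-2}$, and its truncations violate \eqref{eq:lip} with $W=I$. Thus the order $p^{-2}$ in Corollary~\ref{cor:stab} and in Assumption~\ref{ass} is the best possible over all PSFs of size $p\times p$.

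\section{Conclusion}\label{sec:concl}
For a finitely supported PSF in any dimension, plane waves on lattices are the only obstruction to the uniform accuracy of the Tikhonov preconditioner on a set of pixels. If the edges have density zero along these lattices, or sufficiently small density when $d=2$, deblurring is Lipschitz stable. A locally thresholded iteration with a fixed periodic preconditioner then solves the problem at a linear rate, away from the boundary.

Three questions remain open. We do not know whether $\Theta(\cS)$ tends to zero with $\rho_h(\cS)$ when $d\ge3$. Our proof gives no formula for $\alpha_0$, which would be needed for practical use, and we have not tested the algorithm numerically. Finally, we do not know whether $\ell_1$ minimization, and with it the linearized Bregman iteration, is stable under the same density condition.

\end{document}
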